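# Convex envelopes that require multivariate outer functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Tsoukalas and Mitsos (J Glob Optim 59:633–662, 2014) extended McCormick's composition theorem to multivariate outer functions. We ask whether the additional arguments are needed, or whether equally tight relaxations can be recovered by factoring the function differently and adding auxiliary variables. We allow any library of outer functions with at most $k$ arguments, any auxiliary variables and any linear inequalities, and we count the constraints needed to come within $\varepsilon$ of the convex envelope on a fixed box. For every $n\ge2$, an explicit polynomial in $n$ variables needs $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ constraints when $k=n-1$. Its envelope is therefore never attained, and the hierarchy in $k$ is strict at every level. For $x/y$ on a box in the positive orthant and $k=1$, the number is $\Theta(\log(1/\varepsilon))$. For every $k$, an explicit polynomial in $3k+2$ variables needs $\Omega(\varepsilon^{-c})$ constraints, with $c=c(k)>0$. As a by-product we obtain the optimal bound on the dimension of the factors in a lift of a neighborly cone.

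**Keywords** Convex envelope · McCormick relaxation · Auxiliary variable method · Fractional terms · Extended formulations

## 1 Introduction

Deterministic global optimization obtains its lower bounds from convex underestimators. The best underestimator is the convex envelope, which is rarely available. Solvers therefore write a function as a composition of simple outer functions and combine relaxations of these. McCormick's rules [12] do so in the original variables. The auxiliary variable method (AVM) [16] introduces a variable for each factor. Hybrids of the two [13] and additional linear inequalities [9] have also been developed.

McCormick's outer functions are sums, products and univariate functions. Tsoukalas and Mitsos [19] admit outer functions with any number of arguments, and they derive tighter relaxations for products, minima, maxima and quotients. In each case the comparison is with one standard way of writing the function. However, a function has many factorizations. By Kolmogorov's theorem [10], every continuous function on a box is even a finite composition of sums and continuous univariate functions. This suggests the following question. *Does the multivariate composition theorem give relaxations that outer functions with fewer arguments cannot give, whatever the factorization, the library and the auxiliary variables?*

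We show that it does, and we estimate the cost of doing without it. Let $N_k(g,\varepsilon)$ be the least number of constraints in a relaxation of $g$ that is within $\varepsilon$ of the envelope on a given box. Here each constraint may be an arbitrary convex condition on $k+1$ affine expressions, and auxiliary variables are free. This covers McCormick relaxations and the AVM with $k$-variate outer functions. We prove three results as $\varepsilon\to0$.

1. For $n\ge2$ and $g(\mathbf z)=z_1^{2n+1}+\sum_{i=2}^n(z_i-z_1^i)^2$ on $[0,1]^n$,
$$N_{n-1}(g,\varepsilon)=\Omega\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right).$$
A single outer function with $n$ arguments gives the envelope exactly.
2. For $g(x,y)=x/y$ on a box in the open positive orthant, $N_1(g,\varepsilon)=\Theta(\log(1/\varepsilon))$. A McCormick relaxation attains this order.
3. For each $k\ge1$, an explicit sum of squares in $3k+2$ variables has $N_k(g,\varepsilon)=\Omega(\varepsilon^{-c})$ on $[-1,1]^{3k+2}$, with $c=c(k)>0$.

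The closest earlier work concerns exact lifts of convex cones. Fawzi [6] showed that the $3\times3$ positive semidefinite cone has no lift over second-order cones. Averkov [1] extended this to semidefinite blocks of bounded order. Saunderson [15] showed that a cone which is $m$-neighborly on arbitrarily large sets of extreme rays has no lift over finitely many cones with short chains of faces. For factors restricted only by their dimension, his theorem excludes dimensions up to $m$. We exclude dimensions up to $2m$, which is best possible. For $N$ such factors we also replace the hypergraph Ramsey number in his argument by $N^{O(N)}$, and our argument tolerates errors.

Regarding approximation, Ben-Tal and Nemirovski [2] showed that $\Theta(\log(1/\varepsilon))$ linear inequalities are necessary and sufficient for the three-dimensional second-order cone. Our second result shows that, for the quotient, arbitrary planar convex sets do not improve on this order. The lower bounds of Fawzi [7] and of Song and Parrilo [17] concern specific cones, at constant accuracy and in growing dimension. Ours hold in fixed dimension and for every library. For superpositions of smooth functions, Vitushkin's counting arguments [20] show that hard functions exist, but do not exhibit them.

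Section 2 sets up the model and reduces it to a question on matrices of low rank. Sections 3, 4 and 5 contain the three results, and Sect. 6 discusses their scope. Two technical proofs are deferred to the Appendix.

## 2 Lifted relaxations

Throughout, $Z\subset\mathbb R^n$ is a box with nonempty interior, $g:Z\to\mathbb R$ is continuous, and $g^{env}$ is its convex envelope on $Z$. We write $[M]=\{1,\dots,M\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $g$, on $Z$ and on dimensions, but never on $\varepsilon$ or on the relaxation.

**Theorem 1** (Tsoukalas and Mitsos [19, Theorem 2]) *Let $g=F(f_1,\dots,f_m)$ with continuous $F$ and $f_i$, where $(f_1,\dots,f_m)$ maps $Z$ into a compact convex set $X$. Let $f_i^{cv},f_i^{cc}$ be convex and concave relaxations of $f_i$ on $Z$, and let $F^{cv}$ be a continuous convex relaxation of $F$ on $X$. Then*
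$$g^{cv}(\mathbf z)=\min_{\mathbf x\in X}\{F^{cv}(\mathbf x)\mid f_i^{cv}(\mathbf z)\le x_i\le f_i^{cc}(\mathbf z),\ i\in[m]\}\tag{1}$$
*is a convex relaxation of $g$. Maximizing a continuous concave relaxation $F^{cc}$ over the same set gives a concave relaxation.*

A *factorization* of $g$ is a sequence of factors $f_j$ that starts with the coordinates of $\mathbf z$ and ends with $g$. Each later factor is an outer function $F_j$ of one or more earlier factors, and comes with data $X_j,F_j^{cv},F_j^{cc}$ as in Theorem 1. Recursive use of the theorem gives the *McCormick relaxation* of the factorization.

We call $F_j$ *polyhedral* if the epigraph of $F_j^{cv}$ and the hypograph of $F_j^{cc}$ are polyhedra. Sums, binary products, minima and maxima, with their envelopes on boxes, are polyhedral. The *length* of a factorization is the total number of arguments of its outer functions, plus the number of inequalities that describe the polyhedral ones.

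Our lower bounds apply to a larger class of relaxations.

**Definition 1** A function $h:Z\to\mathbb R$ with $h\le g$ is a *lifted relaxation* of $g$ of *arity* $k\ge1$ and *size* $N$ if
$$h(\mathbf z)=\inf_{\mathbf w}\{w_0\mid(\mathbf z,\mathbf w)\in L,\ A_j(\mathbf z,\mathbf w)\in C_j,\ j\in[N]\}.\tag{2}$$
Here $\mathbf w=(w_0,w_1,\dots)$ has any finite dimension, $L$ is an affine subspace, the $A_j$ are affine maps, and the $C_j\subset\mathbb R^{k+1}$ are convex sets. The *error* of $h$ is $\sup_Z(g^{env}-h)$. We denote by $N_k(g,\varepsilon)$ the least size of a lifted relaxation of arity $k$ and error at most $\varepsilon$.

The sets $C_j$ may depend on $g$ and $\varepsilon$, and need not be smooth, semialgebraic or computable. A linear inequality, such as a cut or a tightened bound, counts as one constraint. Taking the epigraph of $g^{env}$ as the only constraint gives $N_n(g,0)\le1$.

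**Proposition 1** *Consider a factorization of length $s$ in which every outer function is polyhedral or has at most $k$ arguments. Its AVM relaxation and its McCormick relaxation are lifted relaxations of arity $k$ and size at most $6s$.*

*Proof* The AVM requires the variables of each factor and its arguments to lie in the epigraph of $F_j^{cv}$ and in the hypograph of $F_j^{cc}$. This is of the form (2).

For the McCormick relaxation, introduce scalars $l_j,u_j$ for each factor, with $l_i=u_i=z_i$ for the coordinates. For every other factor introduce vectors $\mathbf x_j,\mathbf x_j'$ and require
$$(\mathbf x_j,l_j)\in\operatorname{epi}F_j^{cv},\qquad(\mathbf x_j',u_j)\in\operatorname{hypo}F_j^{cc},\qquad l_i\le x_{ji}\le u_i,\qquad l_i\le x'_{ji}\le u_i,$$
where $i$ runs over the arguments of $F_j$. By induction and (1), every feasible point satisfies $l_j\ge f_j^{cv}(\mathbf z)$ and $u_j\le f_j^{cc}(\mathbf z)$. The optimizers in Theorem 1 give a feasible point with equality throughout. Minimizing the last $l_j$ therefore gives $g^{cv}(\mathbf z)$.

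We have used four inequalities per argument. Each outer function contributes either two convex constraints or its polyhedral description. □

The next lemma is a version of the factorization argument of Yannakakis [21] and of Gouveia, Parrilo and Thomas [8]. Since it involves finitely many points, it needs no constraint qualification.

**Lemma 1** *Suppose that $g$ has a lifted relaxation of arity $k$, size $N$ and error at most $\varepsilon>0$. Take finitely many points $\mathbf z_v\in Z$ and finitely many affine functions $\ell_a\le g$ on $Z$. Then the matrix*
$$S(a,v)=g(\mathbf z_v)-\ell_a(\mathbf z_v)+2\varepsilon$$
*is a sum of $N'=N+2n+1$ entrywise nonnegative matrices $S_j$ with the following properties.*

1. *Each $S_j$ has rank at most $k+2$.*
2. *For any column $v_0$, the matrix $S_j(a,v)-S_j(a,v_0)$ has rank at most $k+1$.*

*Proof* For each $v$ choose a feasible point $(\mathbf z_v,\mathbf w_v)$ of (2) with $w_{v0}\le g(\mathbf z_v)+\varepsilon$. Put $\mathbf b_{jv}=A_j(\mathbf z_v,\mathbf w_v)$, and let $P_j\subset C_j$ be the convex hull of these points over all $v$.

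Since $\ell_a\le g^{env}\le h+\varepsilon$, the function $w_0-\ell_a(\mathbf z)+\varepsilon$ is nonnegative on the nonempty polyhedron
$$\{(\mathbf z,\mathbf w)\in L\mid\mathbf z\in Z,\ A_j(\mathbf z,\mathbf w)\in P_j,\ j\in[N]\}.$$
By Farkas' lemma it equals, on $L$, a nonnegative constant plus a nonnegative combination of the slacks of the inequalities that describe $Z$ and the $P_j$.

Collect the slacks belonging to $P_j$ and evaluate them at $(\mathbf z_v,\mathbf w_v)$. This gives a nonnegative matrix $S_j(a,v)=\phi_{ja}(\mathbf b_{jv})$, with $\phi_{ja}$ affine on $\mathbb R^{k+1}$. The $2n$ inequalities of $Z$ give further matrices of this form, and one of them absorbs the constant. The last matrix is $g(\mathbf z_v)+\varepsilon-w_{v0}$, which is also of this form. Both rank bounds follow from the form. □

We call a matrix *$\varepsilon$-nonnegative* if its entries lie in $[-\varepsilon,1]$. We will also use Gaussian elimination: if $H(a_0,v_0)\ne0$, then the matrix
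$$H(a,v)-\frac{H(a,v_0)H(a_0,v)}{H(a_0,v_0)}\tag{3}$$
has rank one less than $H$.

## 3 Hierarchy theorem

We start with a small pattern that forces rank $2m+1$. It is a quantitative linear form of the van Kampen–Flores theorem, and the proof follows the usual route through the Borsuk–Ulam theorem [11]. A *transversal* of $[m]\times[3]$ is a subset with exactly one element in each triple $\{i\}\times[3]$.

**Lemma 2** *Let $H$ have a row for each transversal $T$ and a column for each $t\in[m]\times[3]$. Suppose that $|H(T,t)|\le\varepsilon$ for $t\in T$, and $0<\tau\le H(T,t)\le1$ for $t\notin T$. If $\tau^2>3m\varepsilon$, then $H$ has rank at least $2m+1$.*

*Proof* Note that $\varepsilon<\tau\le1$. Hence the sum $\mathbf d$ of all columns has entries between $\tau$ and $3m$.

Consider vectors $\mathbf u=(\mathbf u_1,\dots,\mathbf u_m)$ in which each $\mathbf u_i\in\mathbb R^3$ has coordinate sum zero. They form a space of dimension $2m$. Define $\boldsymbol\lambda(\mathbf u)\in\mathbb R^{3m}$ by subtracting from the coordinates of each $\mathbf u_i$ their median. This map is continuous and odd, and it vanishes only at zero. In each triple, $\boldsymbol\lambda(\mathbf u)$ has at most one positive and at most one negative coordinate.

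Suppose that $H$ has rank at most $2m$. Its column space modulo $\mathbf d$ then has dimension at most $2m-1$. By the Borsuk–Ulam theorem, a continuous odd map from the $(2m-1)$-sphere to this space has a zero. Hence $H\boldsymbol\lambda=s\mathbf d$ for some $\boldsymbol\lambda=\boldsymbol\lambda(\mathbf u)\ne0$. After a change of sign, $s\ge0$. Let $\alpha$ be the sum of the positive coordinates of $\boldsymbol\lambda$, and $-\beta$ the sum of the negative ones.

Some transversal contains all the positive coordinates and none of the negative ones. Its row gives $\tau s\le\varepsilon\alpha-\tau\beta$. In particular $\alpha>0$, since otherwise $\boldsymbol\lambda=0$. Another transversal contains no positive coordinate, and its row gives $\tau\alpha-\beta\le3ms$. Together,
$$\tau\alpha\le3m(\beta+s)\le3m\varepsilon\alpha/\tau,$$
which contradicts $\tau^2>3m\varepsilon$. □

**Proposition 2** *For each $m\ge1$ there are constants $c,C>0$ with the following property. Let $N\ge2$, $M\ge N^{CN}$ and $0<\varepsilon\le1$. Let $G_1,\dots,G_N$ be $\varepsilon$-nonnegative matrices of rank at most $2m$, with rows indexed by the $m$-subsets $T\subset[M]$ and columns by $t\in[M]$. Suppose that $G_j(T,t)\le\varepsilon$ whenever $t\in T$. Then there is a pair with $t\notin T$ such that*
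$$G_j(T,t)\le C\varepsilon^c\quad\text{for all }j.$$

*Proof* Define
$$e_{2m}=\varepsilon,\qquad e_{\rho-1}=(8m+1)e_\rho^{1/4}\quad(\rho=2m,\dots,1),\qquad\eta=\frac{(2N)^{-3^m}}{4m3^m}.$$
We prove the conclusion with the bound $2e_0^{1/4}$, assuming $M\ge(m^2+1)\eta^{-2mN}$. If $e_0>1$ there is nothing to prove. Otherwise $\varepsilon\le e_\rho\le e_0\le1$ for all $\rho$.

We maintain a set $E\subset[M]$, integers $\rho_j\ge0$, and matrices $H_j$ indexed by the $m$-subsets and the elements of $E$. The matrix $H_j$ has rank at most $\rho_j$ and differs from $G_j$ by at most $e_{\rho_j}$ in each entry. Initially $E=[M]$, $\rho_j=2m$ and $H_j=G_j$.

Fix $j$ and write $e=e_{\rho_j}$. The entries of $H_j$ lie in $[-2e,2]$, and $|H_j(T,t)|\le2e$ for $t\in T$. Call a row of $H_j$ *active* if it has an entry of at least $e^{1/4}$. Call an entry *small* if it is at most $4m\sqrt e$. The same bound then holds for its absolute value.

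Suppose that an active row of $H_j$ has at least $\eta|E|$ small entries. Apply (3), with the largest entry of this row as the pivot. In the columns of the small entries, $H_j$ changes by at most
$$2\cdot4m\sqrt e/e^{1/4}=8me^{1/4}.$$
We may therefore replace $E$ by this set of columns, restrict all the matrices to it, and decrease $\rho_j$ by one.

This can happen at most $2mN$ times. At the end $|E|\ge m^2+1$, and every active row of every $H_j$ has fewer than $\eta|E|$ small entries.

Let $\gamma_j$ be the probability that $m$ independent uniform elements of $E$ are distinct and form an active row of $H_j$. We claim that $\gamma_j<1/(2N)$. Draw $3m$ independent uniform elements of $E$, indexed by $[m]\times[3]$. Apply Jensen's inequality once for each triple, as in Erdős' argument for complete partite hypergraphs [4]. It shows that all $3^m$ transversals form active rows with probability at least $\gamma_j^{3^m}$.

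On the other hand, each transversal is independent of the other $2m$ elements. So the probability that some transversal forms an active row with a small entry at one of those elements is at most $2m3^m\eta$. If $\gamma_j\ge1/(2N)$, this is less than $\gamma_j^{3^m}$. Some outcome then has all transversals active and no such small entry. The corresponding entries of $H_j/2$ satisfy Lemma 2, with $e$ in place of $\varepsilon$ and $\tau=2m\sqrt e$. This contradicts $\rho_j\le2m$ and proves the claim.

Since $|E|>m^2$, a sample of $m$ elements has no repetition with probability at least $1/2$. As $\sum_j\gamma_j<1/2$, some $m$-subset $T$ is active for no $j$. For any $t\in E\setminus T$ and every $j$ we obtain
$$G_j(T,t)\le e_{\rho_j}^{1/4}+e_{\rho_j}\le2e_0^{1/4}.\qquad\square$$

**Theorem 2** *Let $n\ge2$, $Z=[0,1]^n$ and*
$$g(\mathbf z)=z_1^{2n+1}+\sum_{i=2}^n(z_i-z_1^i)^2.$$
*There is $c>0$ such that, for all sufficiently small $\varepsilon>0$,*
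$$N_{n-1}(g,\varepsilon)\ge c\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$
*In particular, if a factorization of $g$ has $g^{env}$ as its McCormick or AVM relaxation, then it contains a nonpolyhedral outer function with at least $n$ arguments.*

*Proof* Take a lifted relaxation of arity $n-1$, size $N$ and error at most $\varepsilon\le1$. Put
$$N'=N+2n+1,\qquad m=\lceil n/2\rceil,\qquad\delta=\varepsilon^{1/(2n+2)}.$$
Let $M$ be the least integer allowed by Proposition 2 for $N'$ matrices. We use the points
$$\mathbf z_v=(t_v,t_v^2,\dots,t_v^n),\qquad t_v=\delta v/M,\qquad v=0,\dots,M.$$

For an $m$-subset $T\subset[M]$, form a list of $n+1$ nodes. It contains each $t_v$ with $v\in T$ twice and, if $n$ is even, the node $0$ once. Let $\omega_T$ be the monic polynomial with these roots. Let $q_T(t)=\sum_{i=0}^nb_it^i$ be the remainder of $t^{2n+1}$ on division by $\omega_T$. The error formula for Hermite interpolation gives
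$$r_T(t):=t^{2n+1}-q_T(t)=\omega_T(t)\chi_T(t),$$
where $\chi_T(t)$ is the sum of all monomials of degree $n$ in $t$ and the nodes. For $t\ge0$ we have $\omega_T(t)\ge0$ and $\chi_T(t)\ge t^n$. Thus $r_T\ge0$ on $[0,1]$, it vanishes at the nodes, and
$$r_T(t_v)\ge(\delta/M)^{2n+1}\quad\text{for }v\in[M]\setminus T.\tag{4}$$
By homogeneity in $\delta$, we have $r_T(t_v)\le C\delta^{2n+1}$ and $|b_i|\le C\delta^{2n+1-i}\le C\delta^{n+1}$, with $C$ independent of $M$ and $T$.

Define $\ell_T(\mathbf z)=b_0+\sum_{i=1}^nb_iz_i-\frac14\sum_{i=2}^nb_i^2$. It underestimates $g$ on $Z$, because
$$g(\mathbf z)-\ell_T(\mathbf z)=r_T(z_1)+\sum_{i=2}^n\left(z_i-z_1^i-b_i/2\right)^2.$$
The matrix of Lemma 1 is therefore
$$S(T,v)=r_T(t_v)+\kappa_T,\qquad0\le\kappa_T\le C\delta^{2n+2}.$$
Choose a constant $C_0$ with $S\le C_0\delta^{2n+1}$ and $\kappa_T\le C_0\delta^{2n+2}$. For $v\in[M]$ put
$$G_j(T,v)=\frac1{C_0\delta^{2n+1}}\begin{cases}S_j(T,v),&n\text{ odd},\\S_j(T,v)-S_j(T,0),&n\text{ even}.\end{cases}$$
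In both cases Lemma 1 gives $\operatorname{rank}G_j\le2m$. Since $0\le S_j\le S$, these matrices are $\delta$-nonnegative, and they are at most $\delta$ for $v\in T$.

Apply Proposition 2 with $\delta$ in place of $\varepsilon$, sum over $j$, and use (4). This gives $M^{-(2n+1)}\le CN'\delta^c$. Since $\log M\le CN'\log N'$, we obtain $\log(1/\varepsilon)\le CN'\log N'$, which is the stated bound. The last assertion follows from Proposition 1, since the bound tends to infinity as $\varepsilon\to0$. □

Proposition 2 also applies to cones. Following [15], a proper cone $K$ is *$m$-neighborly* on a set of extreme rays if, for any $m$ of them, some element of the dual cone vanishes on these and is positive on the others. A *lift* of $K$ over closed convex cones $K_1,\dots,K_N$ expresses $K$ as a linear image of a linear section of their product.

**Corollary 3** *Let a proper cone $K$ be $m$-neighborly on $M$ extreme rays. If $K$ has a lift over $N\ge2$ closed convex cones of dimension at most $2m$, then $M<N^{CN}$, where $C$ depends only on $m$.*

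*Proof* Form the matrix of values of the exposing functionals on generators of the rays. By the factorization theorem for cone lifts [8], see [15, Theorem 3.3 and Lemma 3.4], it equals $\sum_j\langle a_j(T),b_j(t)\rangle$, with nonnegative terms and $b_j(t)\in K_j$. Each term has rank at most $2m$ and vanishes for $t\in T$, while the sum is positive for $t\notin T$. Scale the entries to be at most one. If $M\ge N^{CN}$, Proposition 2 gives a contradiction for small $\varepsilon$. □

The number $2m$ cannot be increased. The closed cone generated by the vectors $(1,t,\dots,t^{2m})$ has dimension $2m+1$ and is $m$-neighborly on infinitely many extreme rays.

## 4 Fractional terms

The product and min/max rules of [19] use polyhedral outer functions, so they are available at every arity. The quotient is different. Its envelope has a finite conic description [18], but we show that it has no lifted description of arity one.

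The lower bound uses a description of the large entries of a matrix of rank two. We include rank three for use in Sect. 5.

**Lemma 3** *Let $\varepsilon>0$ and let $G$ be an $\varepsilon$-nonnegative matrix of rank at most $\rho\in\{2,3\}$. There are a polytope $P$ of dimension at most $\rho-1$, a halfspace $H_a$ for each row $a$, sets of columns $V_1,\dots,V_\rho$, and maps $\pi_i$ from $V_i$ to the vertices of $P$, such that the sets*
$$\mathcal R_i=\{(a,v)\mid v\in V_i,\ \pi_i(v)\in H_a\}$$
*satisfy $\{G\ge5\varepsilon^{1/4}\}\subset\mathcal R_1\cup\dots\cup\mathcal R_\rho\subset\{G>\varepsilon\}$.*

*Proof* See the Appendix. □

**Theorem 4** *Let $g(x,y)=x/y$ on $Z=[x^L,x^U]\times[y^L,y^U]$, where $0<x^L<x^U$ and $0<y^L<y^U$. Then, as $\varepsilon\to0$,*
$$N_1(g,\varepsilon)=\Theta(\log(1/\varepsilon)).$$
*The upper bound is attained by the McCormick relaxation of a factorization that uses only affine functions, binary maxima, one product and one reciprocal.*

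*Proof* Put $\lambda=(x-x^L)/(x^U-x^L)$. For $b\in\mathbb R$ let
$$\psi_L(b)=\min_{y^L\le y\le y^U}(x^L/y+by),\qquad\psi_U(b)=\min_{y^L\le y\le y^U}(x^U/y+by).$$
Since $g$ is affine in $x$, its largest affine underestimator with slope $-b$ in $y$ is
$$-by+(1-\lambda)\psi_L(b)+\lambda\psi_U(b).$$
Let $\sigma_-=\sqrt{x^L}/y^U$ and $\sigma_+=\sqrt{x^U}/y^L$. For $b\le\sigma_-^2$ both minima are attained at $y^U$, so the underestimator is nondecreasing in $b$. Likewise it is nonincreasing for $b\ge\sigma_+^2$. Denoting it by $\ell_\sigma$ when $b=\sigma^2$, we obtain
$$g^{env}=\max_{\sigma_-\le\sigma\le\sigma_+}\ell_\sigma.\tag{5}$$

*Lower bound.* The interval
$$I=\left[\sigma_-,\ \min\left\{\sqrt{x^U}/y^U,\sqrt{x^L}/y^L\right\}\right]$$
has positive length. For $\sigma\in I$ we have $\psi_L(\sigma^2)=2\sigma\sqrt{x^L}$, and the minimum defining $\psi_U(\sigma^2)$ is attained at $y^U$. Hence $\ell_\sigma=g$ at the corner $\mathbf z_0=(x^U,y^U)$. At the points $\mathbf z_\tau=(x^L,\sqrt{x^L}/\tau)$ with $\tau\in I$,
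$$g(\mathbf z_\tau)-\ell_\sigma(\mathbf z_\tau)=\sqrt{x^L}\,(\sigma-\tau)^2/\tau.$$

Take a lifted relaxation of arity one, size $N$ and error at most $\varepsilon\le1$, and put $N'=N+5$. Let $\sigma$ and $\tau$ range over $M=2^{4N'}+1$ equally spaced points spanning $I$. Apply Lemma 1, subtract the column of $\mathbf z_0$, and divide by a constant. We obtain $N'$ matrices $G_j$ of rank at most two. They are $\varepsilon$-nonnegative, they are at most $\varepsilon$ on the diagonal, and their sum is at least $c/M^2$ off the diagonal.

A segment has two vertices, so each set $\mathcal R_i$ in Lemma 3 is a union of two rectangles, that is, products of a set of rows and a set of columns. Thus at most $4N'$ rectangles avoid the diagonal and cover every pair at which some $G_j$ is at least $5\varepsilon^{1/4}$.

Since $M>2^{4N'}$, two rows $\sigma\ne\tau$ belong to the row sets of exactly the same rectangles. A rectangle containing $(\sigma,\tau)$ would also contain $(\tau,\tau)$, so this pair is not covered. Therefore $c/M^2\le5N'\varepsilon^{1/4}$, and $N=\Omega(\log(1/\varepsilon))$.

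*Upper bound.* The construction doubles a grid at each step, in the spirit of [2], but without auxiliary variables. The range of $\sigma$ in (5) splits into at most three intervals on which $\ell_\sigma$ is quadratic in $\sigma$. Rescale one of them to $[0,1]$. We must then approximate the maximum over $t\in[0,1]$ of
$$\varphi(t)=a_0+a_1t+a_2t^2,$$
where the $a_i$ are affine in $(x,y)$.

Let $U_i$ be the maximum of $\varphi$ on the grid $2^{-i}\mathbb Z\cap[0,1]$, and $W_i$ its maximum on the midpoints of consecutive grid points. Then $U_0=\max\{\varphi(0),\varphi(1)\}$, $W_0=\varphi(1/2)$ and
$$U_{i+1}=\max\{U_i,W_i\},\qquad W_{i+1}=\tfrac12(U_i+W_i)-4^{-i-2}a_2.\tag{6}$$
To verify the second identity, note that the points defining $W_{i+1}$ are the averages of a grid point $u$ and an adjacent midpoint $w$. For such a pair,
$$\varphi\left(\tfrac{u+w}2\right)=\tfrac12(\varphi(u)+\varphi(w))-4^{-i-2}a_2.$$
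It thus suffices that $U_i$ and $W_i$ be attained at adjacent points. If $a_2<0$, take an adjacent pair that encloses the maximizer of $\varphi$ on $[0,1]$. If $a_2\ge0$, take the endpoint with the larger value and its neighbor. This works because $\varphi$ is convex and $\varphi(t)-\varphi(1-t)=(1-2t)(\varphi(0)-\varphi(1))$.

The value $U_i$ is within $4^{-i}|a_2|$ of the maximum of $\varphi$. Take $i=O(\log(1/\varepsilon))$, and let $h$ be the maximum of the functions $U_i$ of the three intervals. Then $g^{env}-\varepsilon\le h\le g$.

By (6), $h$ is built from affine functions of $(x,y)$ by outer functions that are convex and nondecreasing. Each of these is its own convex envelope, so (1) gives $h^{cv}=h$ by induction. The factorization $g=\max\{x\cdot(1/y),h\}$ has length $O(\log(1/\varepsilon))$, and its McCormick relaxation is at least $h$. Proposition 1 completes the proof. □

## 5 Sums of squared residuals

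For the quotient, the missing outer function can be replaced at logarithmic cost. We now give polynomials for which the cost is a power of $1/\varepsilon$.

The underestimators will be indexed by polynomial curves, and the points by points of the plane. The matrix of Lemma 1 then nearly vanishes when the point lies on the curve. Turning incidences into supporting hyperplanes by squaring is a known device in geometric lower bounds, see Erickson [5]. We show that a matrix of low rank can rarely distinguish points on a curve from points close to it.

Identify a polynomial $p$ of degree less than $r$ with its coefficient vector, and let $Q=[-\Lambda,\Lambda]^r$ with $\Lambda>0$. A *step kernel* is a function $G(p,v)$ of $p\in Q$ and $v\in[0,1]\times\mathbb R$ that depends only on the cells containing $p$ and $v$ in two finite Borel partitions. We identify it with the corresponding matrix.

**Proposition 3** *For each $r\ge2$ and $\Lambda>0$ there are constants $c\in(0,1]$ and $C>0$ with the following property. Let $\varepsilon,\delta\in(0,1]$. Let $G$ be an $\varepsilon$-nonnegative step kernel of rank at most $r+1$ such that*
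$$G(p,(x,p(x)))\le\varepsilon\quad\text{for all }p\in Q,\ x\in[0,1].$$
*Then, for every Borel function $s:[0,1]\to[-\delta,\delta]$, the set*
$$\{(p,x)\mid G(p,(x,p(x)+s(x)))\ge C\varepsilon^c\}$$
*has Lebesgue measure at most $C\delta^c$.*

*Proof* See the Appendix. □

For $k\ge1$, let $\mathcal M_k$ consist of the $3k+2$ monomials
$$x,\dots,x^{2k},\qquad y,xy,\dots,x^ky,\qquad y^2.$$
Introduce a variable $z_\mu$ for each $\mu\in\mathcal M_k$, and define
$$g_k(\mathbf z)=\sum_{\mu\in\mathcal M_k}\big(z_\mu-\mu(z_x,z_y)\big)^2.$$
For example, after renaming the variables,
$$g_1(\mathbf z)=(z_3-z_1^2)^2+(z_4-z_1z_2)^2+(z_5-z_2^2)^2.$$

**Theorem 5** *For each $k\ge1$ there is $c>0$ such that, on $Z=[-1,1]^{3k+2}$ and for all sufficiently small $\varepsilon>0$,*
$$N_k(g_k,\varepsilon)\ge\varepsilon^{-c}.$$

*Proof* Take a lifted relaxation of arity $k$, size $N$ and error at most $\varepsilon\le1$. Put $r=k+1$, $\Lambda=1/(2r)$ and $\lambda=\sqrt\varepsilon$. Every $p\in Q$ satisfies $|p|\le1/2$ on $[0,1]$. Expand
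$$(y-p(x))^2=b_0+\sum_{\mu\in\mathcal M_k}b_\mu\,\mu(x,y),$$
and define
$$\ell_p(\mathbf z)=-\lambda\Big(b_0+\sum_\mu b_\mu z_\mu\Big)-\frac{\lambda^2}4\sum_\mu b_\mu^2.$$
This is an underestimator, since
$$g_k(\mathbf z)-\ell_p(\mathbf z)=\lambda(z_y-p(z_x))^2+\sum_\mu\big(z_\mu-\mu(z_x,z_y)+\lambda b_\mu/2\big)^2.$$
For $v=(x,y)\in[0,1]\times[-1,1]$, let $\mathbf z_v\in Z$ have coordinates $\mu(x,y)$. The matrix of Lemma 1 then satisfies, uniformly in $p$ and $v$,
$$S(p,v)/\lambda=(y-p(x))^2+O(\lambda).\tag{7}$$

Partition $Q$ and $[0,1]\times[-1,1]$ into finitely many Borel cells of diameter at most $\lambda$. Apply Lemma 1 to one representative of each cell. Extend the matrices $S_j$ to be constant on cells, and to be zero for $|y|>1$. Their sum still satisfies (7) for $|y|\le1$.

For a sufficiently large constant $C_0$, the $N'$ step kernels $G_j=S_j/(C_0\lambda)$ take values in $[0,1]$ and are at most $\lambda$ when $y=p(x)$. Their rank is at most $k+2=r+1$. Hence Proposition 3 applies with $\lambda$ in place of $\varepsilon$. Let $c_1$ be its exponent.

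Use the constant shift $s=\delta=c_2(N')^{-1/c_1}$. Choose the constant $c_2\le1/2$ so small that the $N'$ exceptional sets have total measure less than that of $Q\times[0,1]$. At a pair $(p,x)$ outside all of them, (7) gives
$$\delta^2\le C\lambda+CN'\lambda^{c_1}.$$
Thus $(N')^{1+2/c_1}\ge c\,\varepsilon^{-c_1/2}$, and the theorem follows. □

A power of $1/\varepsilon$ is also sufficient. For any Lipschitz function on $Z$, take the convex hull of its graph over a grid of mesh $O(\varepsilon)$ and shift it down by $\varepsilon$. This is a lifted relaxation with $O(\varepsilon^{-n})$ linear inequalities and error at most $\varepsilon$.

## 6 Concluding remarks

The multivariate composition theorem enlarges the set of attainable relaxations with every additional argument. Rewriting the function, extending the library and introducing auxiliary variables cannot compensate exactly for one missing argument, even for polynomials. Among the examples in [19], the quotient already shows this effect, although it can be approximated at logarithmic cost. For the quartic $g_1$, every relaxation based on univariate functions and bilinear envelopes needs a number of constraints that grows as a power of the inverse error.

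The bounds concern the largest gap to the envelope on one box. They do not bound the number of nodes in a branch-and-bound tree. They also do not prevent a relaxation from having the correct minimum value.

Only Theorem 4 is shown to have the optimal order. We have no matching upper bound for Theorem 2, and the exponent in Theorem 5 is small and has not been optimized. It remains open whether a polynomial in $k+1$ variables, rather than $3k+2$, can force a power of $1/\varepsilon$ at arity $k$.

## Appendix

### Proof of Lemma 3

Put $\eta=5\varepsilon^{1/4}$, and let $V$ be the set of columns that have an entry of at least $\eta$. If $V$ is empty, take all $V_i$ empty. Otherwise $\eta\le1$.

Among the rows, choose a basis $a_1,a_2,\dots$ of the row space that spans the largest volume. By Cramer's rule, every row is a combination of the basis rows with coefficients in $[-1,1]$. Put $\omega(v)=\sum_iG(a_i,v)$. For $v\in V$,
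$$\eta\le\sum_i|G(a_i,v)|\le\omega(v)+6\varepsilon,$$
and hence $\eta/2\le\omega(v)\le3$.

Let $P$ be the convex hull of the normalized columns $G(\cdot,v)/\omega(v)$ with $v\in V$. It lies in an affine hyperplane of the column space, so its dimension is at most $\rho-1$. Its points have coordinates in $[-2\varepsilon/\eta,2/\eta]$. By Carathéodory's theorem, each $v\in V$ admits a representation
$$G(\cdot,v)=\sum_{i=1}^\rho\kappa_i(v)\pi_i(v),$$
where the $\pi_i(v)$ are vertices of $P$, $\kappa_i(v)\ge0$ and $\sum_i\kappa_i(v)=\omega(v)\le3$. Define
$$V_i=\{v\in V\mid\kappa_i(v)\ge\eta^2/6\},\qquad H_a=\{\mathbf u\mid u_a\ge\eta/9\}.$$

If $G(a,v)\ge\eta$, then $\kappa_i(v)\pi_i(v)_a\ge\eta/3$ for some $i$. The upper bounds on the two factors show that $(a,v)\in\mathcal R_i$. Conversely, on $\mathcal R_i$ we have
$$G(a,v)\ge\frac{\eta^3}{54}-\frac{6\varepsilon}\eta=\left(\frac{625}{54}-6\right)\frac\varepsilon\eta>\varepsilon.\qquad\square$$

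### Proof of Proposition 3

In this proof, constants depend only on $r$ and $\Lambda$, and $|V|$ denotes the Lebesgue measure of a set $V$. All the points $(x,p(x))$ and $(x,p(x)+s(x))$ lie in the rectangle $B=[0,1]\times[-r\Lambda-1,r\Lambda+1]$. For a Borel set $V\subset B$ define
$$R_sV(p)=\int_0^1\mathbf 1_V(x,p(x)+s(x))\,dx.$$
We write $R_0V$ for the case $s=0$. We need two estimates. The first is the classical half-derivative gain of the Radon transform [14], written for a variable shift.

**Lemma 4** *For $r\ge2$,*
$$\int_Q(R_sV-R_0V)^2\,dp\le C\delta|V|.\tag{8}$$
*For $r=2$ we also have*
$$\int_Q(R_sV)^2\,dp\le C|V|^{3/2}.\tag{9}$$

*Proof* Write $p(x)=\alpha+\beta x+q(x)$, and fix the part $q$ of degree at least two. Put $f=\mathbf 1_V$ and
$$u(x,y)=f(x,y+q(x)+s(x))-f(x,y+q(x)).$$
Let a hat denote the Fourier transform in $y$. The Fourier transform in $\alpha$ of $\int_0^1u(x,\alpha+\beta x)\,dx$ is $\int_0^1\hat u(x,\xi)e^{2\pi\mathrm i\xi\beta x}\,dx$. Plancherel's theorem, first in $\alpha$ and then in $\beta$, gives
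$$\iint_{\mathbb R^2}\left|\int_0^1u(x,\alpha+\beta x)\,dx\right|^2d\alpha\,d\beta=\iint\frac{|\hat u(x,\xi)|^2}{|\xi|}\,dx\,d\xi.$$
Now $|\hat u|^2=|e^{2\pi\mathrm i\xi s(x)}-1|^2|\hat f|^2\le4\pi\delta|\xi||\hat f|^2$. So the right side is at most $4\pi\delta|V|$. Integration over the coefficients of $q$ gives (8).

For (9), a measure-preserving shear reduces the claim to $s=0$. Let $V_x$ be the section of $V$ at $x$. Expanding the square, the left side is the integral over $x,x'\in[0,1]$ of
$$\int_Q\mathbf 1_V(x,\alpha+\beta x)\,\mathbf 1_V(x',\alpha+\beta x')\,d\alpha\,d\beta\le\min\left\{\frac{|V_x||V_{x'}|}{|x-x'|},\ 2\Lambda|V_x|\right\}.$$
Use the first bound when $|x-x'|>|V|^{1/2}$, and the second otherwise. □

We prove Proposition 3 by induction on $r$.

*The case $r=2$.* Apply Lemma 3 with $\rho=3$, and number the vertices of $P$ in cyclic order. The vertices in a halfspace form at most two intervals of this numbering. Hence $\{G\ge5\varepsilon^{1/4}\}$ is covered, within $Q\times B$, by six sets of the form
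$$\mathcal R=\{(p,v)\mid v\in V,\ \theta(v)\in I_p\}.$$
Here $V\subset B$, the function $\theta$ is an integer-valued step function, and $I_p$ is an interval that depends only on the cell of $p$. Since $G>\varepsilon$ on $\mathcal R$, the section $\mathcal R_p=\{v\mid(p,v)\in\mathcal R\}$ does not meet the graph of $p$.

As in range searching [3], we use a partition of which each section cuts few parts. Divide $V$ into Borel sets $V^1,\dots,V^L$ of equal measure, in nondecreasing order of $\theta$. The section $\mathcal R_p$ contains every part that it meets, except possibly the first and the last. If it contains $V^l$, then $R_0V^l(p)=0$. Therefore
$$R_s\mathcal R_p(p)\le\sum_{l=1}^L\left|R_sV^l(p)-R_0V^l(p)\right|+2\Big(\sum_{l=1}^LR_sV^l(p)^2\Big)^{1/2}.$$
Integrate over $Q$, and use the Cauchy–Schwarz inequality, Lemma 4 and $|V^l|\le|B|/L$. The result is at most $C(\delta L)^{1/2}+CL^{-1/4}$. For $L=\lceil\delta^{-2/3}\rceil$ this is at most $C\delta^{1/6}$. Summing over the six sets proves the proposition with $c=1/6$.

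*The step from $r-1$ to $r$.* Let $c',C'$ be the constants for $r-1$ and the cube $\tilde Q=[-r\Lambda,r\Lambda]^{r-1}$. Define
$$\eta=\sqrt\varepsilon+2C'\varepsilon^{c'/2},\qquad\mathcal F=\{(p,x)\mid G(p,(x,p(x)+s(x)))\ge\eta\}.$$
Let $d(p)\in[0,1]$ be the measure of the section of $\mathcal F$ at $p$, with $d=0$ outside $Q$. Let $V$ be the set of $v\in B$ such that $G(p,v)\ge\sqrt\varepsilon$ for some $p$.

Then $R_sV\ge d$. By the Cauchy–Schwarz inequality and (8),
$$\frac{|\mathcal F|^2}{|Q|}\le\int_Qd(p)^2\,dp\le\int_Qd(p)R_0V(p)\,dp+C\sqrt\delta.\tag{10}$$
For fixed $x_1\in[0,1]$, write $p(x)=y_1+(x-x_1)\tilde p(x)$. This linear change of variables has Jacobian one, and $p\in Q$ implies $\tilde p\in\tilde Q$. Hence
$$\int_Qd(p)R_0V(p)\,dp=\int_VD(v_1)\,dv_1,\qquad D(x_1,y_1)=\int_{\tilde Q}d\big(y_1+(\,\cdot-x_1)\tilde p\big)\,d\tilde p.\tag{11}$$

It remains to bound $D$. Fix $v_1=(x_1,y_1)\in V$ and choose $p_0$ with $G(p_0,v_1)\ge\sqrt\varepsilon$. Let $G'$ be the result of the elimination step (3) with this pivot. It has rank at most $r$. If the graph of $p$ passes through $v_1$, then $|G(p,v_1)|\le\varepsilon$, and so
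$$|G'(p,v)-G(p,v)|\le\sqrt\varepsilon\quad\text{for all }v.$$

For $\tilde p\in\tilde Q$ put $p=y_1+(\,\cdot-x_1)\tilde p$, and define
$$\tilde G(\tilde p,(x,\tilde y))=\tfrac12G'\big(p,(x,y_1+(x-x_1)\tilde y)\big)$$
if $p\in Q$, and $\tilde G=0$ otherwise. This is a $\sqrt\varepsilon$-nonnegative step kernel of rank at most $r$. It is at most $\sqrt\varepsilon$ when $\tilde y=\tilde p(x)$.

Let $\tilde s(x)=s(x)/(x-x_1)$ for $|x-x_1|\ge\sqrt\delta$, and $\tilde s(x)=0$ otherwise. Then $|\tilde s|\le\sqrt\delta$. If $(p,x)\in\mathcal F$ and $|x-x_1|\ge\sqrt\delta$, then
$$\tilde G\big(\tilde p,(x,\tilde p(x)+\tilde s(x))\big)\ge\tfrac12(\eta-\sqrt\varepsilon)=C'(\sqrt\varepsilon)^{c'}.$$
The induction hypothesis, with $\sqrt\varepsilon$ and $\sqrt\delta$, therefore gives
$$D(v_1)\le C'\delta^{c'/2}+2\sqrt\delta\,|\tilde Q|.$$
Substitution into (11) and (10) yields $|\mathcal F|\le C\delta^{c'/4}$. Since also $\eta\le C\varepsilon^{c'/4}$, the proposition holds with $c=c'/4$. □
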